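\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\operatorname{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}

\title{SuperCount -- Approximate Simulation of All\\ Mergeable Hash Signatures with Constant Update Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mergeable hash signature is a sum of independent, identically distributed hash values in a finite commutative monoid. We show that a single algorithm, which increments at most one counter per input element, simulates all such signatures. For $B$-bit signatures it uses $\operatorname{poly}(B,r,1/\varepsilon)$ counters. Its joint output for any $r$ fixed multisets with at most $2^B$ distinct elements is within total variation distance $\varepsilon\geq2^{-B}$ of the original. The additive runtime of SuperMinHash is therefore available for every mergeable hash signature, at the price of a small error, a polynomial additive term, and a one-time table construction that may take exponential time. For signatures that ignore duplicates, we also obtain $m$ independent copies without error in $\bigO(n+Bm\log(Bm)\log m)$ expected steps for $n$ distinct elements, given two precomputed functions. Ideal hashing is assumed throughout.
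\end{abstract}

\section{Introduction}
The sum
\begin{equation}
\label{equ:signature}
h(w)=\sum_{x}w(x)\,g(x)
\end{equation}
is the common form of many hash signatures. Here $w(x)\in\{0,1,2,\ldots\}$ is the multiplicity of element $x$ in the input. The hash values $g(x)$ are independent, have a common distribution $\mu$, and lie in a set $M$ of at most $2^B$ states. Addition in $M$ is the merge operation. It is associative and commutative and has a neutral element $0$, but it need not be invertible. We call $(M,\mu)$ a \emph{mergeable hash signature} with $B$ bits. As usual, hashing is modeled by an ideal random generator that is seeded with the element and returns a uniform number in constant time.

With finite precision, this definition includes MinHash and SuperMinHash (componentwise minimum), HyperLogLog (maximum), Bloom filters (bitwise or), and Gaussian or stable random projections (addition modulo a large number). It does not include summaries whose result depends on the order of merging, which the broader notion of \cite{Agarwal2013} allows, or schemes in which the distribution of $g(x)$ depends on $x$.

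Precise estimates require large signatures, typically $m$ independent copies of a small one. Evaluating \eqref{equ:signature} directly for $n$ elements then takes $nm$ merges. Much work has gone into turning this product into a sum, one signature at a time. We ask whether mergeability alone makes that possible.

\subsection{Minwise Hashing}
MinHash \cite{Broder1997} keeps $m$ independent minima. One permutation hashing \cite{Li2012} and fast similarity sketching \cite{Dahlgaard2017} avoid its $\bigO(nm)$ runtime by modifying the signature. Ertl's SuperMinHash \cite{Ertl2017} does so in a single pass, with expected time $\bigO(n+m\log^2m)$ for distinct elements. It produces the values of each element in ascending order and stops when they can no longer change the state. Related techniques have since been developed for weighted sets \cite{Ertl2019,Christiani2020}. All of them rely on the special structure of the minimum, under which almost every hash value soon becomes irrelevant.

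\subsection{Linear Sketches}
If the merge operation is invertible, no hash value ever becomes irrelevant. Fast updates are nevertheless known in special cases. Hashing to buckets gives constant update time for the Euclidean norm \cite{Charikar2002,Thorup2004}. For $\ell_p$ norms with $0<p<2$, Kane et al.\ \cite{Kane2011} achieve an update time that is polylogarithmic in the inverse error, using a new data structure and a new estimator. On the other hand, constant update time is impossible for several problems if the algorithm is nonadaptive, uses polylogarithmic space, and fails with polynomially small probability \cite{Larsen2015}.

\subsection{General Simulations}
The closest general result we know is that of Li, Nguyen, and Woodruff \cite{Li2014}, who replace an arbitrary turnstile algorithm by a linear sketch. The given algorithm must handle deletions and be correct on extremely long streams. A version for modular updates needs much shorter streams \cite{Hosseini2019}, while the equivalence can fail for restricted streams \cite{Kallaugher2020}. These simulations do not apply to merge operations without inverses and do not bound the update time.

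Universal sketches based on subsampling \cite{Braverman2010,Liu2016} serve many purposes with one data structure, but they target sums of functions of the multiplicities. Sparsifiers of Cayley graphs \cite{Khanna2024,Hsieh2025} replace a distribution on a group by one with few atoms. They preserve the Laplacian spectrum, whereas we need to preserve the distribution of arbitrarily long weighted sums in a monoid.

\subsection{Outline}
We present an algorithm called SuperCount. Its pass over the data takes constant time per element and does not depend on $M$ or $\mu$. Any $B$-bit mergeable hash signature can be extracted afterwards from a polynomial number of counters. The results for any $r$ fixed inputs have the correct joint distribution up to an error $\varepsilon$, so existing estimators can be kept (Theorem~\ref{thm:main}). The basis is a sparsification theorem for distributions on finite commutative monoids (Theorem~\ref{thm:sparse}), which is proven in the appendix. The polynomial has a high degree, so this is a statement about what is possible and not yet a practical method.

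We then consider signatures that ignore duplicates. For all of them the early termination of SuperMinHash can be made to work, without error and with an additive term that is nearly linear in $m$ (Theorem~\ref{thm:idempotent}).

\section{SuperCount Algorithm}
The algorithm keeps counters $c_{j,l}$ for $j\in\{0,\ldots,q-1\}$ and levels $l\in\{1,\ldots,L\}$. Each element is hashed to cell $(j,l)$ with probability $2^{-l}/q$, and levels above $L$ are ignored. This is the array of Flajolet and Martin \cite{Flajolet1985} with counters in place of bits. The signature is
\begin{equation}
\label{equ:new}
\hat h(w):=\sum_{j=0}^{q-1}\sum_{l=1}^{L}c_{j,l}\,t_{j,l},
\end{equation}
where $(t_{j,l})$ is a table of states from $M$. The table is drawn once, independently of the hash function, and is shared by all inputs. Algorithm~\ref{alg:supercount} shows the procedure.

\begin{algorithm}[t]
\caption{SuperCount algorithm.}
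\label{alg:supercount}
\begin{algorithmic}
\Require $(x_0,x_1,\ldots,x_{n-1})$
\Ensure $\hat h\in M$
\State set all counters $c_{j,l}$ to $0$
\For{$i\gets0,1,\ldots,n-1$}
\State seed the random generator with $x_i$
\State draw $j$ uniformly from $\{0,\ldots,q-1\}$
\State draw $l\geq1$ with probability $2^{-l}$
\State \textbf{if} $l\leq L$ \textbf{then} $c_{j,l}\gets c_{j,l}+1$
\EndFor
\State $\hat h\gets\sum_{j,l}c_{j,l}\,t_{j,l}$ \Comment{the only step that depends on $(M,\mu)$}
\end{algorithmic}
\end{algorithm}

The result is again a $B$-bit state, and $\hat h(w+w')=\hat h(w)+\hat h(w')$ holds exactly. The counters are therefore needed only as working memory. If they are kept, previously inserted elements can also be deleted in constant time, even when $M$ has no inverses.

\subsection{Precision}
Let $B\geq1$ and $r\geq1$ be integers and let $2^{-B}\leq\varepsilon\leq1$. A tuple of multisets $(w_1,\ldots,w_r)$ is called \emph{admissible} if it involves at most $2^B$ distinct elements altogether. The multiplicities are unrestricted. Since $B$ is only an upper bound for the signature size, the conditions on $\varepsilon$ and on the inputs can always be met by increasing it.

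\begin{theorem}
\label{thm:main}
Let $L=2B+1$. There is a number
\begin{equation}
\label{equ:q}
q=\bigO(r^8B^{11}/\varepsilon^2),
\end{equation}
depending only on $B$, $r$, and $\varepsilon$, with the following property. Every mergeable hash signature $(M,\mu)$ with $|M|\leq2^B$ has a random table $(t_{j,l})$ such that, for every fixed admissible tuple, the distributions of
\[
(\hat h(w_1),\ldots,\hat h(w_r))\qquad\text{and}\qquad(h(w_1),\ldots,h(w_r))
\]
have total variation distance at most $\varepsilon$. If only multiplicities $0$ and $1$ are allowed, the same holds with $q=\bigO(16^rB^5/\varepsilon^2)$.
\end{theorem}

Probabilities are taken over both the hash function and the table, and all hidden constants are absolute. The failure probability of any estimator that reads $r$ signatures thus changes by at most $\varepsilon$. Similarity estimation is the case $r=2$. An estimator that also reads the hash value of a query element, as in a Bloom filter lookup, is covered by adding the corresponding singleton to the tuple.

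To construct the table, let $P^\mu$ denote the joint distribution of $(h(w_1),\ldots,h(w_r))$ when the hash values have distribution $\mu$. An atom of $\mu$ is a state with positive probability. There may be $2^B$ atoms, but polynomially many are enough.

\begin{theorem}
\label{thm:sparse}
For every commutative monoid $M$ with $|M|\leq2^B$ and every distribution $\mu$ on $M$, there is a random distribution $\nu$ with at most $q$ atoms, where $q$ is as in \eqref{equ:q}, such that
\[
\|\E(P^\nu)-P^\mu\|_1\leq\varepsilon
\]
for every admissible tuple. For multiplicities $0$ and $1$, $q=\bigO(16^rB^5/\varepsilon^2)$ suffices.
\end{theorem}

Drawing $q$ independent samples from $\mu$ would not work. On large inputs a minimum depends on values too rare to be sampled, and an ordinary sum magnifies any error in the mean. A general monoid can mix both effects. The proof avoids classifying them. It shows that a sum of $\bigO(B)$ hash values is insensitive to most directions in which $\mu$ can be changed. In these directions the derivative of $P^\mu$ turns out to be bounded independently of the input size. Random steps along them then remove atoms one at a time.

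\begin{proof}[Proof of Theorem~\ref{thm:main}]
Draw $\nu$ from Theorem~\ref{thm:sparse} and assign its atoms to the cells, level by level. Giving an atom a cell of level $l$ uses up one unit $2^{-l}/q$ of its mass. Before level $l$, the unused masses add up to $2^{-(l-1)}$, which is $2q$ units. Rounding each of them down to whole units loses fewer than $q$ units. Hence all $q$ cells of this level can be filled.

Continued over all $l\geq1$, this uses up all mass. Given the table, the entries selected by different elements are then independent with distribution $\nu$. Without the cutoff at $L$, the output would thus have distribution $\E(P^\nu)$, whose total variation distance from $P^\mu$ is at most $\varepsilon/2$. The cutoff matters with probability at most $2^{B-L}\leq\varepsilon/2$.
\end{proof}

A polynomial dependence on $1/\varepsilon$ cannot be avoided for this algorithm. Let $\mu$ be uniform on the group $\{0,1\}^B$. Two different singletons have equal signatures $h$ with probability $2^{-B}$, but they share a cell with probability at least $1/(4q)$. Therefore $\varepsilon\geq1/(4q)-2^{-B}$ whenever $r\geq2$.

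\subsection{Runtime}
Each insertion requires two random numbers and at most one increment. This holds in the worst case and also for duplicates. With repeated doubling, \eqref{equ:new} takes $\bigO(qL\log(n+2))$ merges. In particular, applying Theorem~\ref{thm:main} to $M^m$ simulates $m$ independent copies of any $B$-bit mergeable hash signature with
\[
\bigO(n)+\operatorname{poly}(m,B,r,1/\varepsilon)\,\log(n+2)
\]
elementary operations and merges in $M$, in place of $nm$ merges.

The construction of the table is not included in this bound. The table has polynomial size and does not depend on the data, but the procedure in the appendix may take time exponential in a polynomial of the signature size.

\subsection{Optimization for Duplicate-Insensitive Signatures}
Suppose now that $v+v=v$ for all $v\in M$, so that the signature depends only on the set of input elements. We write $v\leq\sigma$ if $\sigma+v=\sigma$. A family of states is \emph{irredundant} if none of its members is $\leq$ the sum of the others. Let $b\geq1$ be an upper bound for the size of such families. Different subfamilies of an irredundant family have different sums, so $b=B$ is always possible. For a single minimum we can take $b=1$.

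Early termination requires a linear order of the hash values, which $M$ does not provide. The following lemma constructs one. Let $S_n$ denote a sum of $n$ independent hash values.

\begin{lemma}
\label{lem:order}
There is a map $G:[0,1)\to M$ that transforms the uniform distribution into $\mu$ and for which
\[
\theta(\sigma):=\inf\{z\in[0,1]: G(z')\leq\sigma\text{ for all }z'\in[z,1)\}
\]
satisfies $\Pr(\theta(S_{nk})>2b/(n+1))\leq b\,2^{-k}$ for all $n,k\geq1$.
\end{lemma}
\begin{proof}
Let $A_n$ be the set of atoms $v$ with $\Pr(v\not\leq S_n)>1/2$. These sets decrease with $n$. Arrange the atoms as intervals of length $\mu(v)$ in $[0,1)$ so that every $A_n$ is an initial segment. This defines $G$.

Among $n+1$ hash values, those that are not $\leq$ the sum of all others form an irredundant family. By symmetry the last value belongs to it with probability at most $b/(n+1)$, as in the sampling lemma of \cite{Gaertner2001}. Markov's inequality gives $\mu(A_n)\leq2b/(n+1)$.

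Take a minimal family of atoms outside $A_n$ whose sum equals the sum of all atoms outside $A_n$. It is irredundant and so has at most $b$ members. Since $S_{nk}$ is a sum of $k$ independent copies of $S_n$, each member fails to be $\leq S_{nk}$ with probability at most $2^{-k}$. If none fails, all atoms outside $A_n$ are $\leq S_{nk}$, and hence $\theta(S_{nk})\leq\mu(A_n)$.
\end{proof}

Algorithm~\ref{alg:idempotent} uses this order together with two devices from \cite{Ertl2017}. The random permutation is produced by a lazily initialized Fisher--Yates shuffle, at constant cost per position. The bound $a$ is maintained through a histogram of the values $\lfloor m\theta(h_j)\rfloor$. These values never increase, so the cost is constant per merge plus $\bigO(m)$ in total.

\begin{algorithm}[t]
\caption{Calculation of $m$ independent copies of a duplicate-insensitive signature.}
\label{alg:idempotent}
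\begin{algorithmic}
\Require $(x_0,x_1,\ldots,x_{n-1})$
\Ensure $(h_0,\ldots,h_{m-1})\in M^m$
\State $(h_0,\ldots,h_{m-1})\gets(0,\ldots,0)$ and $a\gets m-1$
\For{$i\gets0,1,\ldots,n-1$}
\State seed the random generator with $x_i$ and set $z\gets0$
\For{$j\gets0,1,\ldots,m-1$}
\State draw $u$ uniformly from $(0,1]$ and set $z\gets1-(1-z)u^{1/(m-j)}$
\State \textbf{if} $mz\geq a+1$ \textbf{then} leave the inner loop
\State $p\gets$ next entry of a uniform random permutation of $\{0,\ldots,m-1\}$
\State $h_p\gets h_p+G(z)$
\State $a\gets\min(m-1,\max_{j'}\lfloor m\theta(h_{j'})\rfloor)$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:idempotent}
Let $v+v=v$ for all $v\in M$ and let $m\geq2$. Algorithm~\ref{alg:idempotent} computes $m$ independent copies of \eqref{equ:signature}, with exactly the correct joint distribution over all inputs. For $n$ distinct elements its expected number of steps is
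\[
\bigO(n+b\,m\log(bm)\log m),
\]
where a merge and an evaluation of $G$ or $\theta$ each count as one step.
\end{theorem}
\begin{proof}
Without the early exit, the values $z$ are the ascending order statistics of $m$ independent uniform numbers. After the random permutation, the $m$ copies therefore receive independent hash values with distribution $\mu$. The exit is taken only if $z>\theta(h_j)$ for all $j$, so no skipped merge would have had an effect.

A new element needs at most $a+2$ iterations in expectation, where $a$ is the bound at its arrival. For $1\leq s<m$ let $n_s:=\lceil2bm/s\rceil$, so that $2b/(n_s+1)<s/m$. By Lemma~\ref{lem:order} and a union bound, $a\geq s$ holds after $kn_s$ elements with probability at most $\min(1,bm2^{-k})$. The expected number of elements that arrive while $a\geq s$ is therefore at most
\[
n_s\sum_{k\geq0}\min(1,bm2^{-k})\leq n_s(\log_2(bm)+3).
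\]
Since $\sum_s n_s=\bigO(bm\log m)$, the claim follows.
\end{proof}

The functions $G$ and $\theta$ depend only on $(M,\mu)$, and each is described by a table with at most $|M|$ entries. The runtime analysis does not use independence between the copies. It remains valid for the stratified choice $z=(j+1-u)/m$, which for the minimum gives SuperMinHash and, with $b=1$, its known bound.

\section{Conclusion}
Additive runtime follows from mergeability alone. With ideal hashing, one array of polynomially many counters with constant update time reproduces every mergeable hash signature, up to a small error on any bounded number of fixed admissible inputs. If the signature ignores duplicates, the error disappears and the additive term is nearly linear in the number of copies. We leave open whether a nearly linear term is possible for all monoids, and for which monoids the table can be constructed in polynomial time.

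\appendix
\section*{Appendix}
We prove Theorem~\ref{thm:sparse}. The product of two signed measures on a monoid means their convolution. It is commutative and satisfies $\|\kappa\kappa'\|_1\leq\|\kappa\|_1\|\kappa'\|_1$. The point mass at $v$ is $\delta_v$, and $\|\kappa\|_1=\max_{|f|\leq1}\langle f,\kappa\rangle$. Each element $x$ defines a homomorphism
\[
a_x:M\to M^r,\qquad a_xv:=(w_1(x)v,\ldots,w_r(x)v).
\]
We write $\kappa_x$ for the image of a signed measure $\kappa$ under $a_x$, so that $P^\mu=\prod_x\mu_x$.

We use the following standard facts, with mutual information $I$ measured in nats.
\begin{enumerate}
\item If $v_1,\ldots,v_k$ are independent and $S$ takes at most $K$ values, then $\sum_iI(v_i;S)\leq\ln K$. Pinsker's inequality bounds the squared $\ell_1$ distance of two distributions by twice their relative entropy.
\item A function $F$ of independent variables is an orthogonal sum of Hoeffding components, one for each subset of the variables. Let $F^\circ$ be the sum of the components of degree at least two. It is the part of $F$ orthogonal to all additive functions, including constants. If $\Delta_i$ subtracts the average over the $i$-th variable, then $\|F^\circ\|^2\leq\sum_{i<j}\|\Delta_i\Delta_jF\|^2$.
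\item The little Grothendieck theorem \cite[Section~5]{Pisier2012}, in dual form: a linear map $D$ from a real Hilbert space to $\ell_1^N$ can be written as $D=\operatorname{diag}(\sqrt p)\,K$, where $p$ is a probability vector and $K$ maps to $\ell_2^N$ with $\|K\|\leq\sqrt{\pi/2}\,\|D\|$.
\end{enumerate}

Fix $k:=400B$. In Lemmas~\ref{lem:relations} to~\ref{lem:step}, $V\subseteq M$ has $Q\geq4000k$ elements and $\lambda$ is the uniform distribution on $V$. Norms of functions are $L^2$ norms with respect to $\lambda$ or its product measures.

\subsection*{Insensitive Directions}
Let $v_1,\ldots,v_k$ be independent with distribution $\lambda$ and let $S:=v_1+\cdots+v_k$. The first lemma says that, as far as $S$ can tell, most first-order changes of $\lambda$ are of second order.

\begin{lemma}
\label{lem:relations}
There is a space $\cE\subseteq\mathbb R^V$ of functions with mean zero, of codimension at most $Q/100$, such that every $\varphi\in\cE$ has a function $H:V^k\to\mathbb R$ with
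\[
H=H^\circ,\qquad\|H\|\leq2k^{-1/2}\|\varphi\|,\qquad\E(H\mid S)=\E(\varphi(v_1)\mid S).
\]
Consequently, every function $F$ of $S$ satisfies
\begin{equation}
\label{equ:key}
|\E(\varphi(v_1)F)|\leq2k^{-1/2}\|\varphi\|\,\|F^\circ\|.
\end{equation}
\end{lemma}
\begin{proof}
Let $R$ be the conditional expectation given $S$, which is an orthogonal projection. On functions with mean zero, $J\varphi:=k^{-1/2}\sum_i\varphi(v_i)$ is an isometry. The operator $A:=J^*RJ$ is symmetric with eigenvalues in $[0,1]$. Let $\cE$ be spanned by its eigenvectors with eigenvalue at most $1/2$.

For $\varphi\in\cE$ put $\psi:=(1-A)^{-1}\varphi$ and $W:=(1-R)J\psi$. Then $\|W\|\leq2\|\varphi\|$, $RW=0$, and $J^*W=\varphi$. The function $W$ has mean zero and is symmetric in its arguments. Its projection onto the additive functions is therefore $JJ^*W=J\varphi$. Hence $H:=k^{-1/2}(J\varphi-W)$ has the first two properties. The third follows from $RH=k^{-1}\sum_iR\varphi(v_i)$ and symmetry.

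The codimension of $\cE$ is at most $1+2\tr A$. Let $N_v$ be the number of indices with $v_i=v$, and let $\rho(v,S):=Q\Pr(v_1=v\mid S)$. Then $\bar N_v:=\E(N_v\mid S)=k\rho(v,S)/Q$. Using the orthonormal basis $\sqrt Q\,1_v$ we get
\[
\tr A=\frac Qk\sum_v\operatorname{Var}(\bar N_v)\leq\frac Qk\sum_v\E(\bar N_v^2).
\]
Since $\sum_v\bar N_v=k$, the cases $\rho(v,S)\leq8$ contribute at most $8k^2/Q$ to the last sum. By Jensen's inequality and $N_v^2=N_v+N_v(N_v-1)$, the other cases contribute at most
\[
\sum_v\E\bigl(N_v^2\,1_{\rho(v,S)>8}\bigr)\leq k\Pr(\rho(v_1,S)>8)+k^2/Q.
\]
The function $\rho$ is the density of $(v_1,S)$ with respect to the product of the marginals. Under that product, $\rho\ln\rho-\rho+1$ has mean $I(v_1;S)$. This expression is nonnegative, and it is at least $\rho$ if $\rho>8$. Thus
\[
\Pr(\rho(v_1,S)>8)\leq I(v_1;S)\leq B/k=1/400.
\]
It follows that $\tr A\leq9k+Q/400$, and the codimension is at most $1+18k+Q/200\leq Q/100$.
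\end{proof}

\subsection*{A Derivative Bound for Inputs of Any Size}
For a finite set $X$ of elements define
\[
P_X:=\prod_{x\in X}\lambda_x,\qquad D_X\varphi:=\sum_{x\in X}(\varphi\lambda)_x\,P_{X\setminus\{x\}}.
\]
Thus $D_X\varphi$ is the derivative of $P_X$ when $\lambda$ is changed in direction $\varphi\lambda$.

\begin{lemma}
\label{lem:derivative}
For all $X$, all multiplicities, and all $\varphi\in\cE$,
\[
\|D_X\varphi\|_1\leq\beta\|\varphi\|\qquad\text{with}\qquad\beta:=100r^2kB.
\]
If all multiplicities are $0$ or $1$, the same holds with $\beta:=2^{r+1}\sqrt k$.
\end{lemma}
\begin{proof}
We begin with the second claim. Suppose that $X$ consists of $n$ elements with the same map $a_x=a$, and let $|f|\leq1$. Then
\[
\langle f,D_X\varphi\rangle=\E\Bigl(f(a(v_1+\cdots+v_n))\sum_{i=1}^n\varphi(v_i)\Bigr).
\]
For $n<k$ this is at most $\sqrt k\|\varphi\|$. For $n\geq k$ it equals $n\E(\varphi(v_1)F)$, where $F$ is the conditional expectation of $f(a(v_1+\cdots+v_n))$ given $v_1,\ldots,v_k$. This is a function of $S$. By symmetry, conditioning retains the fraction $\binom kd/\binom nd\leq(k/n)^d$ of the squared norm in degree $d$. Hence $\|F^\circ\|\leq k/n$, and \eqref{equ:key} gives the bound $2\sqrt k\|\varphi\|$. With multiplicities $0$ and $1$ there are at most $2^r$ different maps $a_x$, and the product rule proves the second claim.

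In general, an element may have no companions with the same multiplicities. We will manufacture them from elements with larger multiplicities.

\emph{Step 1: Most elements have little influence.} For $x\notin Y$ let
\[
\tau(x,Y)^2:=\E_{v\sim\lambda}\|(\delta_{a_xv}-\lambda_x)P_Y\|_1^2.
\]
By Pinsker's inequality this is at most twice the mutual information between the hash value of $x$ and the sum over $Y\cup\{x\}$, which lies in $M^r$. Hence every set $Y$ satisfies
\[
\sum_{x\in Y}\tau(x,Y\setminus\{x\})^2\leq2rB.
\]
Assign the elements of $X$ independently and uniformly to four classes $Y_1,\ldots,Y_4$. Since $Y_i\setminus\{x\}$ is independent of the class of $x$,
\[
\E\sum_{x\in X}\tau(x,Y_i\setminus\{x\})^2=4\E\sum_{x\in Y_i}\tau(x,Y_i\setminus\{x\})^2\leq8rB.
\]
We can therefore fix a partition for which $\tau_x:=\max_i\tau(x,Y_i\setminus\{x\})$ satisfies
\begin{equation}
\label{equ:influence}
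\sum_{x\in X}\tau_x^2\leq32rB.
\end{equation}

\emph{Step 2: Manufacturing companions.} Sort each class in $r$ ways, by decreasing $w_1,\ldots,w_r$, respectively. Call $x$ exceptional if it is among the first $k-1$ entries of one of these lists. There are at most $4rk$ exceptional elements, and each contributes at most $\|\varphi\lambda\|_1\leq\|\varphi\|$ to $\|D_X\varphi\|_1$.

For any other $x$, let $Z(x)$ be the union, over the $r$ lists of its class, of its $k-1$ immediate predecessors. Then $|Z(x)|\leq rk$, and every element belongs to at most $rk$ of these sets. Moreover, $\sum_{y\in Z(x)}w_i(y)\geq(k-1)w_i(x)$ for all $i$. So for every $v\in V$ there is $u_v\in M^r$ with
\[
\sum_{y\in Z(x)}a_yv=(k-1)a_xv+u_v.
\]
Assume without loss of generality that $x\in Y_4$, and abbreviate $P_i:=P_{Y_i}$. In $P_{Z(x)}$, replace the factors $\lambda_y$ one at a time by $\delta_{a_yv}$. Then apply the last identity and replace the $k-1$ factors $\delta_{a_xv}$ one at a time by $\lambda_x$. This gives
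\[
\|(P_{Z(x)}-\lambda_x^{k-1}\delta_{u_v})P_3\|_1
\leq\sum_{y\in Z(x)}\|(\delta_{a_yv}-\lambda_y)P_3\|_1+k\,\|(\delta_{a_xv}-\lambda_x)P_3\|_1.
\]
Averaging shows that for some $v$ the right-hand side is at most $\sum_{y\in Z(x)}\tau_y+k\tau_x$. Since $\varphi$ has mean zero, the Cauchy--Schwarz inequality also gives
\[
\|(\varphi\lambda)_xP_1\|_1=\|\E_{v\sim\lambda}\varphi(v)(\delta_{a_xv}-\lambda_x)P_1\|_1\leq\tau_x\|\varphi\|.
\]
The measure $P_{X\setminus\{x\}}$ is the product of $P_1P_2P_3P_{Z(x)}$ and a probability measure. Therefore
\begin{equation}
\label{equ:term}
\|(\varphi\lambda)_xP_{X\setminus\{x\}}\|_1
\leq\tau_x\|\varphi\|\Bigl(\sum_{y\in Z(x)}\tau_y+k\tau_x\Bigr)+\|(\varphi\lambda)_x\lambda_x^{k-1}P_1P_2\|_1.
\end{equation}

\emph{Step 3: The last term is of second order.} For some $|f|\leq1$, the last norm in \eqref{equ:term} equals $\E(\varphi(v_1)F)$ with $F:=\langle f,\delta_{a_xS}P_1P_2\rangle$. Because $\delta_{a_xS}=\prod_i\delta_{a_xv_i}$, we have for $i<j$
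\[
|\Delta_i\Delta_jF|\leq\|(\delta_{a_xv_i}-\lambda_x)P_1\|_1\,\|(\delta_{a_xv_j}-\lambda_x)P_2\|_1.
\]
The two factors are independent, so $\|\Delta_i\Delta_jF\|\leq\tau_x^2$ and $\|F^\circ\|\leq k\tau_x^2$. By \eqref{equ:key}, the last norm in \eqref{equ:term} is at most $k\tau_x^2\|\varphi\|$.

Finally we sum over $x$ and use $\tau_x\tau_y\leq(\tau_x^2+\tau_y^2)/2$ together with \eqref{equ:influence}:
\[
\|D_X\varphi\|_1\leq\bigl(4rk+(rk+2k)\cdot32rB\bigr)\|\varphi\|\leq100r^2kB\|\varphi\|.\qedhere
\]
\end{proof}

\subsection*{Removing One Atom}
From now on $\beta$ is either of the two values in Lemma~\ref{lem:derivative}, with the inputs restricted accordingly. In both cases $Q\geq\beta^4$ implies $Q\geq4000k$ and $9\beta/\sqrt Q\leq1/2$. Moving weights within a subspace until one of them vanishes is an idea from discrepancy theory and balanced sampling \cite{Beck1981,Deville2004}.

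\begin{lemma}
\label{lem:step}
Let $\mu$ be a distribution with $\omega\leq\mu(v)\leq2\omega$ for all $v\in V$, where $\omega>0$ and $Q\geq\beta^4$. There is a random distribution $\mu'$ whose atoms are atoms of $\mu$, which has fewer atoms than $\mu$ with probability at least $1/2$, and which satisfies
\[
\|\E(P^{\mu'})-P^\mu\|_1\leq C\beta^2Q^{-3/2}
\]
for all inputs. Here $C$ is an absolute constant.
\end{lemma}
\begin{proof}
Let $\Pi$ be the $Q\times Q$ matrix of the orthogonal projection onto $\cE$. Since $\sum_v(1-\Pi_{vv})\leq Q/100$, at least half of all $v\in V$ have $\Pi_{vv}\geq49/50$. Choose one of them uniformly, choose an independent uniform sign, and set
\[
\varphi:=\pm\gamma_v\Pi1_v,\qquad\gamma_v:=\frac{\mu(v)}{\omega\Pi_{vv}}\leq3,\qquad\mu':=\mu+\omega\varphi,
\]
where $\varphi$ is zero outside $V$. The total mass is unchanged, and $\mu'(v)$ is $0$ or $2\mu(v)$ with equal probability. For $u\neq v$ we have $\Pi_{uv}^2\leq\Pi_{vv}(1-\Pi_{vv})$ and hence $|\varphi(u)|\leq2/7$. So $\mu'$ is a distribution with the stated support properties. Furthermore,
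\begin{equation}
\label{equ:covariance}
\|\varphi\|\leq\frac3{\sqrt Q},\qquad
\E\langle\psi,\varphi\rangle_\lambda^2\leq\frac2Q\sum_{v\in V}\frac{9\psi(v)^2}{Q^2}=\frac{18}{Q^2}\|\psi\|^2\quad\text{for all }\psi\in\cE.
\end{equation}

The measure $\kappa:=\mu-Q\omega\lambda$ is nonnegative with mass $1-Q\omega$, and $\mu'=Q\omega(\lambda+\varphi\lambda)+\kappa$. Expand the products that define $P^{\mu'}$ and $P^\mu$ according to the set $X$ of elements that use the first summand. Then $P^{\mu'}-P^\mu$ becomes an average of the differences
\[
\prod_{x\in X}(\lambda+\varphi\lambda)_x-P_X=\sum_{d\geq1}T_d,\qquad
T_d:=\sum_{\substack{Y\subseteq X\\|Y|=d}}P_{X\setminus Y}\prod_{x\in Y}(\varphi\lambda)_x,
\]
each multiplied by a probability measure. Neither these measures nor the weights of the average depend on $\varphi$. It is thus enough to bound $\sum_d\|\E(T_d)\|_1$ for fixed $X$.

Assign the elements of $X$ independently and uniformly to $d$ classes $X_1,\ldots,X_d$. A given set of size $d$ meets every class with probability $d!/d^d$. Therefore
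\begin{equation}
\label{equ:split}
T_d=\frac{d^d}{d!}\,\E_{X_1,\ldots,X_d}\prod_{i=1}^dD_{X_i}\varphi.
\end{equation}
Lemma~\ref{lem:derivative} and \eqref{equ:covariance} give $\|T_d\|_1\leq(9\beta/\sqrt Q)^d$. For odd $d$ we have $\E(T_d)=0$ because of the random sign. The terms with $d\geq4$ contribute at most $2\cdot9^4\beta^4Q^{-2}\leq2\cdot9^4\beta^2Q^{-3/2}$.

For $d=2$ we need the random choice of $v$. Fix $X_1$, $X_2$, and $|f|\leq1$, and consider the bilinear form on $\cE$ given by
\[
\Phi(\psi,\psi'):=\sum_{s,s'\in M^r}f(s+s')\,(D_{X_1}\psi)(s)\,(D_{X_2}\psi')(s').
\]
By the little Grothendieck theorem, $D_{X_i}=\operatorname{diag}(\sqrt{p_i})K_i$ on $\cE$ with $\|K_i\|\leq\sqrt2\beta$. The matrix with entries $\sqrt{p_1(s)}\,f(s+s')\sqrt{p_2(s')}$ has Hilbert--Schmidt norm at most $1$. Hence $\Phi$ has Hilbert--Schmidt norm at most $2\beta^2$.

By \eqref{equ:covariance}, the covariance operator of $\varphi$ has operator norm at most $18Q^{-2}$. Its rank is at most $Q$, so its Hilbert--Schmidt norm is at most $18Q^{-3/2}$. The Cauchy--Schwarz inequality gives $|\E\,\Phi(\varphi,\varphi)|\leq36\beta^2Q^{-3/2}$. With \eqref{equ:split} we obtain $\|\E(T_2)\|_1\leq72\beta^2Q^{-3/2}$.
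\end{proof}

\subsection*{Proof of Theorem~\ref{thm:sparse}}
Let $q:=\lceil C'\beta^4B^3/\varepsilon^2\rceil$ with a sufficiently large absolute constant $C'$. The two values of $\beta$ give the two bounds in the theorem. Put $\omega_0:=\varepsilon2^{-2B-2}$. Starting from $\mu$, apply the following rules as long as the number $s$ of atoms exceeds $q$.
\begin{enumerate}
\item If some atom has mass below $\omega_0$, move its mass to the heaviest atom.
\item Otherwise all masses lie in $[2^{-3B-2},1]$, which is covered by at most $5B$ intervals of the form $[\omega,2\omega]$. One of these contains the masses of $Q\geq s/(5B)\geq\beta^4$ atoms. Apply Lemma~\ref{lem:step} to them.
\end{enumerate}
The process does not depend on the inputs. The number of atoms never increases, and for each value of $s$ the second rule is used at most twice in expectation. So the process ends almost surely, and we let $\nu$ be its result.

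Fix an admissible tuple. Its joint distribution is a product of at most $2^B$ factors, so one use of the first rule changes it by at most $2^{B+1}\omega_0$ in $\ell_1$ norm. That rule is used at most $2^B$ times and contributes at most $\varepsilon/2$ in total. For the second rule, Lemma~\ref{lem:step} bounds the norm of the expected change given the past. Adding up all steps gives
\[
\|\E(P^\nu)-P^\mu\|_1
\leq\frac\varepsilon2+\sum_{s>q}2C\beta^2\Bigl(\frac{5B}s\Bigr)^{3/2}
\leq\frac\varepsilon2+\frac{4C\beta^2(5B)^{3/2}}{\sqrt q}
\leq\varepsilon.
\]
This completes the proof. \qed

\end{document}
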